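\documentclass[10pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title{The Least Nash Distortion in Dynamic Cheap Talk with a Stable\\ Gauss-Markov Source, Patient Players and Small Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study quadratic cheap talk in which an encoder with bias $b$ causally describes a scalar Gauss-Markov source and does not observe the decoder's actions. The source has coefficient $|g|<1$ and innovation variance $\sigma^2$. When the discount factor tends to one and then $b$ tends to zero, we prove that the least mean-square distortion over all Nash equilibria is asymptotically $\sqrt{\pi}\,\sigma|b|/(1-g)$. The lower bound covers arbitrary randomized encoders. With an explicit horizon-dependent factor, it holds uniformly over all horizons and all discount factors of at least $1/2$. For patient players and an infinite horizon, it is matched by exact equilibria built from predictive quantizers and occasional silence. For every nonzero bias, the discounted Nash distortion stays bounded away from zero however patient the players are, whereas the Stackelberg distortion is zero.
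\end{abstract}

\section{Introduction}

Cheap talk describes communication between an encoder who knows a source and a decoder who acts on it, when messages are free and the two disagree about the best action. Crawford and Sobel \cite{CS} showed that even a small disagreement confines the encoder to quantizers. Sar{\i}ta\c{s}, Y\"uksel and Gezici \cite{SYG} carried the problem over to sources that evolve in time. For Markov sources, they proved that a committed (Stackelberg) encoder discloses everything, and that an uncommitted (Nash) encoder must quantize at the last stage.

This leaves a basic question open: how accurately can a Markov source be tracked over a long horizon without commitment? One coarse stage is negligible in the long run, and at earlier stages the encoder can be rewarded or punished through the quality of later communication. We answer the question, to first order in the bias, for stable scalar Gauss-Markov sources.

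The source is
\[
m_k=gm_{k-1}+v_k,\qquad k\ge0,\qquad m_{-1}=0,
\]
where $|g|<1$ and the $v_k$ are i.i.d.\ $\mathcal N(0,\sigma^2)$. At stage $k$ the encoder sends a real message $x_k$, drawn from a stochastic kernel $\gamma^e_k(\cdot\,|\,m_{[0,k]},x_{[0,k-1]})$. The decoder then takes the action $u_k=\gamma_k^d(x_{[0,k]})$. All policies are Borel. As in \cite{SYG}, the encoder does not see the actions. The costs are
\[
J^e=\sum_{k<N}p_k\,\E(m_k-u_k-b)^2,\qquad
J^d=\sum_{k<N}p_k\,\E(m_k-u_k)^2,\qquad
p_k=\frac{\beta^k}{\sum_{j<N}\beta^j}.
\]
The horizon $N$ may be finite or infinite. Throughout, $\beta\in[1/2,1]$, with $\beta<1$ if $N=\infty$. The $N$-stage game of \cite{SYG} has $\beta=1$.

A pair of policies is a \textbf{Nash equilibrium} if each minimizes its player's cost against the other. Since an action has no effect on later play, a best-responding decoder uses $u_k=\E[m_k|x_{[0,k]}]$ almost surely, and then
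\begin{equation}\label{eq:align}
J^e=J^d+b^2.
\end{equation}
Both players therefore rank equilibria by the \textbf{distortion} $D=J^d$. In a \textbf{Stackelberg equilibrium}, the encoder commits to a policy and the decoder best responds. By \eqref{eq:align}, such an encoder chooses full revelation, so $D=0$.

\subsection{Literature Review}

For a single stage, Kaz{\i}kl{\i} et al.\ \cite{KSGLY} describe the equilibria of log-concave sources, including the Gaussian. Dilm\'e \cite{Dilme} gives a first-order analysis of the Crawford-Sobel model for small bias. The differential equation for bin widths used below is of that type, and its homogeneous part is the classical companding law of Panter and Dite \cite{PD}.

The closest dynamic result is due to Kuvalekar, Lipnowski and Ramos \cite{KLR}. For i.i.d.\ states and unobserved actions, they reduce the repeated game to static cheap talk with capped money burning, and show that repetition cannot restore commitment. Static money burning is studied in \cite{AB,KV}. That reduction uses the fact that the value of future play is the same for every current state, which fails when the source has memory. Indeed, for a constant source, Golosov et al.\ \cite{GSTW} use non-convex bins to reach full revelation.

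For finite-state Markov chains, Renault, Solan and Vieille \cite{RSV} and Margaria and Smolin \cite{MS} obtain results of folk theorem type when actions are observed. Without that feedback, Jain \cite{Jain} recovers part of the value of commitment through message quotas. His solution concept is uniform equilibrium, which permits small departures from optimality. Our results concern exact equilibria.

We use three known ideas: the dynamic envelope formula of Pavan, Segal and Toikka \cite{PST}, promised continuation values as in Abreu, Pearce and Stacchetti \cite{APS}, and the bounding of payoffs through an extremal continuation value, as in Fudenberg and Levine \cite{FL} and in \cite{KLR}.

\subsection{Contributions}

\begin{itemize}
\item[(i)] For small bias, we prove a lower bound on the distortion of every Nash equilibrium, uniformly in the horizon. Nothing is assumed about the shape or number of bins, or about stationarity. For the infinite horizon, we also prove a positive lower bound for every nonzero bias.
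\item[(ii)] For small bias, an infinite horizon and sufficiently patient players, we construct exact equilibria that meet the bound to first order. This identifies the least Nash distortion as $\sqrt\pi\,\sigma|b|/(1-g)$ in that limit.
\end{itemize}

\section{Multi-Stage Cheap Talk with a Gauss-Markov Source}

In all proofs we take $\sigma=1$ and $b>0$, which is no loss by scaling and reflection. We write $a=1/(1-g^2)$, and $\varphi$ for the standard normal density.

\subsection{The Encoder's Marginal Incentive}

Fix a Nash equilibrium. Replace the encoder's kernel at stage $k$ by the conditional law of $x_k$ given $(m_k,x_{[0,k-1]})$. By induction, the law of each $(m_k,x_{[0,k]})$ is unchanged. The new pair is thus an equilibrium with the same costs, and we assume from now on that the encoder has this Markov form.

Let $\F_k=\sigma(x_{[0,k]})$ and $\G_k=\sigma(m_{[0,k]},x_{[0,k]})$. With $u_{-1}=0$, put
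\[
e_k=m_k-u_k,\qquad z_k=m_k-gu_{k-1}=ge_{k-1}+v_k,
\]
\[
B_k=b\sum_{j<N-k}(\beta g)^j,\qquad
Y_k=2\sum_{j<N-k}(\beta g)^j\,\E[e_{k+j}|\G_k],\qquad
\bar Y_k=\E[Y_{k+1}|\G_k].
\]
Quantities with index at least $N$ are zero. We have $(1-|g|)b\le B_k\le b/(1-|g|)$ and
\begin{equation}\label{eq:Y}
Y_k=2e_k+\beta g\bar Y_k,\qquad \E[Y_k|\F_k]=\E[\bar Y_k|\F_k]=0.
\end{equation}

\begin{lem}\label{lem:env}
For almost every history $x_{[0,k-1]}$ there is a function $U_k\ge0$, with $U_k(z)-az^2$ concave, such that almost surely
\[
U_k(z_k)=\E\Big[\sum_{j<N-k}\beta^j(e_{k+j}-b)^2\,\Big|\,\G_k\Big],\qquad
U_k'(z_k)=Y_k-2B_k.
\]
\end{lem}

\begin{proof}
Let $U_k(z)$ be the encoder's optimal cost from stage $k$ on, given the history and $z_k=z$. In a Borel control problem with nonnegative costs, the optimal cost is universally measurable and universally measurable $\epsilon$-optimal policies exist \cite[Chapters 8 and 9]{BS}. Such policies agree almost surely with Borel ones. Hence the first identity holds, since otherwise the encoder would have a profitable deviation.

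Any continuation policy can be written in terms of the future innovations, and can then be used from every $z$. If its cost is finite, that cost is quadratic in $z$ with leading coefficient $\sum_{j<N-k}(\beta g^2)^j\le a$. Taking the infimum gives the concavity. The quadratic belonging to the equilibrium continuation, with $x_k$ fixed, touches $U_k$ from above at $z_k$ with slope $Y_k-2B_k$. Finally, $U_k$ is differentiable off a countable set, and $z_k$ has a conditional density.
\end{proof}

We write $y_k=U_k'+2B_k$, so that $Y_k=y_k(z_k)$. The number $B_k$ is the encoder's effective bias, because a misreported innovation moves all later actions as well as the current one.

\subsection{Lower Bounds for All Nash Equilibria}

\begin{thm}\label{thm:lower}
For every $|g|<1$ and $\epsilon>0$ there is $b_0>0$ with the following property. If $0<|b|\le b_0\sigma$, then for every horizon and every admissible $\beta\ge1/2$, every Nash equilibrium satisfies
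\[
D\ \ge\ (\sqrt\pi-\epsilon)\,\sigma|b|\sum_{k<N}p_k\,\frac{1-(\beta g)^{N-k}}{1-\beta g}.
\]
For $N=\infty$ the sum equals $1/(1-\beta g)$.
\end{thm}

The proof is in Appendix~\ref{app:lower}. It evaluates the encoder's value under a modified source law, whose innovations are pushed in the direction that lowers that value. The value cannot become negative, so the initial cost must cover the accumulated decrease. The difficulty is that the modified law visits exponentially unlikely histories, and the decoder's posterior has to be controlled there too.

The next result needs no restriction on the size of the bias.

\begin{thm}\label{thm:all}
For every $|g|<1$ there is $c>0$ such that, for $N=\infty$, all $\beta\in[1/2,1)$ and all $b$, every Nash equilibrium has $D\ge c\min\{\sigma|b|,\sigma^2\}$.
\end{thm}

\begin{proof}
Constants here depend only on $g$. Let $P_k=\E[\sum_j\beta^je_{k+j}^2|\F_{k-1}]$ and $P_*=\inf_k\operatorname{ess\,inf}P_k$, so that $(1-\beta)P_*\le D$. Fix $d>D$. Choose $k$ such that $\{P_k\le P_*+d\}$ has positive probability, and condition on this event. For all $j\ge0$,
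\[
\sum_{i\le j}\beta^i\,\E e_{k+i}^2+\beta^{j+1}\E(P_{k+j+1}-P_*)\le d+(1-\beta^{j+1})P_*\le(j+2)d.
\]
Hence $\E e_k^2$, $\E Y_k^2$, $\E Y_{k+1}^2$ and $\E|P_{k+1}-P_*|$ are at most $Cd$.

Put $W(t)=\int U_{k+1}(gt+v)\varphi(v)\,dv$. Then
\[
W'(e_k)=g(\bar Y_k-2B_k),\qquad \E[W(e_k)|\F_k]=P_{k+1}+b^2/(1-\beta).
\]
Let $e'$ be a conditionally independent copy of $e_k$ given $\F_k$. By Lemma~\ref{lem:env},
\[
W(e_k)-W(e')\le W'(e')(e_k-e')+a(e_k-e')^2.
\]
By symmetry, $\E|W(e_k)-W(e')|\le C(d+b\sqrt d)$. Since $U_k(z_k)=(e_k-b)^2+\beta W(e_k)$, there is a number $U_*$ with $\E|U_k(z_k)-U_*|\le C(d+b\sqrt d)$.

Gaussian integration by parts in $v_k$ gives
\[
\E\big[(U_k(z_k)-U_*)\,3v_ke^{-v_k^2}\big]=\E\big[Y_ke^{-v_k^2}\big]-2B_k/\sqrt3 .
\]
Thus $b\le C(\sqrt d+d+b\sqrt d)$, which implies $D\ge c\min\{b^2,1\}$. Use this when $b$ exceeds the threshold $b_0$ of Theorem~\ref{thm:lower} for $\epsilon=1$, and use that theorem otherwise.
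\end{proof}

\subsection{Nash Equilibria That Attain the Bound}

No equilibrium has distortion above the stationary variance $\sigma^2/(1-g^2)$. Up to the error $\epsilon$, patient players can attain every value between the lower bound and this one.

\begin{thm}\label{thm:upper}
For every $|g|<1$ and $\epsilon>0$ there is $b_0>0$ with the following property. Let $0<|b|\le b_0\sigma$ and
\[
(\sqrt\pi+\epsilon)\frac{\sigma|b|}{1-g}\le\lambda<\frac{\sigma^2}{1-g^2}.
\]
Then for all $\beta<1$ sufficiently close to one, the infinite-horizon game has a Nash equilibrium with distortion exactly $\lambda$. Its encoder is deterministic, quantizes $m_k$ into finitely many intervals at each history, and is optimal after every history.
\end{thm}

The proof is in Appendix~\ref{app:upper}. The encoder applies a prescribed quantizer to a prediction error. The players keep a public account of the future distortion needed to make this quantizer optimal for the encoder. When the account is large, they reduce it by scheduling silent stages. Silence is scheduled far in advance, so that its cost hardly depends on the present state.

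\section{Nash versus Stackelberg Equilibria}

Let $D^*(b,\beta)$ be the infimum of the distortion over all Nash equilibria of the infinite-horizon game. By \eqref{eq:align}, this is also the amount that each player loses because the encoder cannot commit.

\begin{thm}\label{thm:main}
For every $|g|<1$,
\[
\lim_{b\to0}\,\liminf_{\beta\uparrow1}\frac{D^*(b,\beta)}{|b|}
=\lim_{b\to0}\,\limsup_{\beta\uparrow1}\frac{D^*(b,\beta)}{|b|}
=\frac{\sqrt\pi\,\sigma}{1-g}.
\]
Moreover, $\liminf_{\beta\uparrow1}D^*(b,\beta)>0$ for every $b\ne0$.
\end{thm}

\begin{proof}
Theorems~\ref{thm:lower} and~\ref{thm:upper} give the limits. Theorem~\ref{thm:all} gives the last claim.
\end{proof}

\begin{rem}
In terms of the stationary standard deviation $\sigma_m=\sigma/\sqrt{1-g^2}$, the constant is
\[
\sqrt\pi\,\sigma_m\sqrt{\frac{1+g}{1-g}}.
\]
Among sources with the same stationary law, positive correlation therefore increases the loss and negative correlation reduces it. With aligned objectives and a rate constraint, the sign of $g$ plays no role.
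\end{rem}

\section{Concluding Remarks}

We determined the first-order cost of the lack of commitment for patient players and a stable scalar Gauss-Markov source. Randomization and non-convex bins do not improve on interval quantizers at this order. We have not shown that Theorem~\ref{thm:lower} is tight for a fixed horizon or a fixed discount factor. The constant in Theorem~\ref{thm:main} equals $\sqrt{\pi S(0)}$, where $S(0)=\sigma^2/(1-g)^2$ is the sum of the stationary autocovariances. Whether this formula holds for other stationary Gaussian sources is open.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We may assume $D\le2b/(1-|g|)$. Put $\Lambda=\sqrt{\log(1/b)}$. Constants depend only on $g$ and $\epsilon$, unless a subscript indicates otherwise. All estimates are for small $b$ and are uniform in $N$, $\beta$ and the equilibrium. The symbol $\E$ always refers to the equilibrium law $P$.

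\subsection{A change of measure}

Let
\[
\psi_0(z)=\frac13e^{z^2/6}\int_{-\infty}^ze^{-t^2/6}dt=\frac13\int_0^\infty e^{zt/3-t^2/6}dt.
\]
This function is positive and increasing, and $3\psi_0'=1+z\psi_0$. In particular $\psi_0(z)<1/|z|$ for $z<0$. Averaging over $\pm z$ gives
\[
2\int\psi_0\varphi=\tfrac13\sqrt{3/2}\,\sqrt{6\pi}=\sqrt\pi .
\]
Take a small $\delta>0$ and $L\ge6/\delta$. Let $\chi$ be a smooth, compactly supported cutoff, equal to $1$ on $[-L,L]$ and nonincreasing in $|z|$, with $|\chi'|\le1$. Set
\[
\psi=(1-\delta)\chi\psi_0,\qquad G=\psi\varphi,\qquad r=1+z\psi-\psi',
\]
so that $\varphi-G'=r\varphi$. Choose $\delta$ and $L$ so that $2\int G>\sqrt\pi-\epsilon/2$. We have
\[
r\ge\delta-(\chi')_+\psi_0\ge\delta/2,\qquad
r-2\psi'=1-(1-\delta)\chi-3(1-\delta)\chi'\psi_0\ge\delta/2 .
\]
As $r$ is bounded, there is $\eta>0$ such that
\begin{equation}\label{eq:dual}
2(\psi')_+\le(1-2\eta)\,r .
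\end{equation}

Define
\[
q_k=e_k^2+Y_k^2+Y_{k+1}^2,\qquad R_k=\E[q_k|\G_{k-1}],\qquad \bar R_k=\E[e_{k-1}^2+q_k|\F_{k-1}],
\]
\[
\A_k=\{|e_{k-1}|\le1/\Lambda,\ \ R_k\le\Lambda^{1/4}b,\ \ \bar R_k\le\Lambda^{1/4}b\}\in\G_{k-1}.
\]
Let $Q$ be the law under which the policies are unchanged, but $z_k$ has the following conditional density given $\G_{k-1}$:
\begin{equation}\label{eq:Q}
\varphi(z-ge_{k-1})-\one_{\A_k}G'(z).
\end{equation}
Its ratio to the conditional density under $P$ lies in $[1/K,K]$ for a constant $K$. Write $\av{\xi_k}=\sum_kp_k\E_Q\xi_k$.

We need one inequality. Put $d_k=\E[e_k^2|\F_k]$, $V_k=\E[Y_{k+1}^2|\G_k]$ and $\bar V_k=\E[V_k|\F_k]$. Then
\begin{equation}\label{eq:hell}
\bar Y_k^2\le(e_k^2+d_k)(V_k+\bar V_k).
\end{equation}
To see this, write $\bar Y_k=f(e_k)$ and $V_k=V(e_k)$, where $f(t)$ and $V(t)$ are the integrals of $y_{k+1}$ and $y_{k+1}^2$ against $\varphi(\cdot-gt)$. The square roots of $\varphi(\cdot-gt)$ and $\varphi(\cdot-gt')$ are within $|t-t'|/2$ in $L^2$. By Cauchy-Schwarz,
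\[
|f(t)-f(t')|\le\tfrac12|t-t'|\big(\sqrt{V(t)}+\sqrt{V(t')}\big).
\]
Average $t'$ over the law of $e_k$ given $\F_k$, under which $f$ has mean zero by \eqref{eq:Y}. A second use of Cauchy-Schwarz gives \eqref{eq:hell}.

\subsection{The estimate for one stage}

\begin{lem}\label{lem:one}
On $\A_k$, we have $\int y_kG\le(1-\eta)\,\E_Q[e_k^2|\G_{k-1}]+o(b)$.
\end{lem}

\begin{proof}
Condition on a message history with $\bar R_k\le\Lambda^{1/4}b$. The density $\nu(z)=\E\varphi(z-ge_{k-1})$ of $z_k$ tends to $\varphi$ in $C^2$ and satisfies $\nu(z)\ge ce^{-z^2}$. Hence
\[
\int_{|z|\le\sqrt\Lambda+1}y_k^2\,dz\le b^{1-o(1)}.
\]
The function $y_k(z)-2az$ is nonincreasing. So if $|y_k(z)|\ge t$ with $t\le1$, then $|y_k|\ge t/2$ on an adjacent interval of length $t/(4a)$. It follows that
\begin{equation}\label{eq:sup}
|y_k(z)|\le b^{1/4}\qquad\text{for }|z|\le\sqrt\Lambda .
\end{equation}

Let $\tilde\psi=G/\nu$, which has fixed compact support and tends to $\psi$ in $C^2$. Since $z_k-e_k$ is $\F_k$-measurable, \eqref{eq:Y} gives
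\[
\int y_kG=\E[\xi Y_k],\qquad \xi=\tilde\psi(z_k)-\tilde\psi(z_k-e_k).
\]
We split this expectation into three parts.
\begin{itemize}
\item Suppose $|z_k|>\sqrt\Lambda$. Then $\xi\ne0$ forces $|e_k|\ge\sqrt\Lambda/2$. This part is at most $C\Lambda^{-1/2}\E|e_kY_k|\le C\Lambda^{-1/4}b$.
\item Suppose $|z_k|\le\sqrt\Lambda$ and $e_k^2+V_k+\bar V_k>b^{1/8}$. This has probability at most $2\Lambda^{1/4}b^{7/8}$, so by \eqref{eq:sup} the part is $o(b)$.
\item Otherwise, \eqref{eq:Y}, \eqref{eq:hell} and Taylor's formula give
$\xi Y_k=2\tilde\psi'(z_k)e_k^2+O\big(b^{1/16}(e_k^2+d_k)\big)$.
\end{itemize}
Therefore $\int y_kG\le\E[2(\tilde\psi')_+(z_k)e_k^2]+o(b)$. By \eqref{eq:dual} and uniform convergence on the support of $G$, the function $2(\tilde\psi')_+\nu$ is at most $1-\eta$ times the density \eqref{eq:Q}. The conditional law of $e_k$ given $z_k$ and the message history is the same under $P$ and $Q$, which proves the claim.
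\end{proof}

Integration by parts gives
\[
\Gamma_k:=\E[U_k(z_k)|\G_{k-1}]-\E_Q[U_k(z_k)|\G_{k-1}]
=\one_{\A_k}\Big(2B_k\int G-\int y_kG\Big),
\]
and $\Gamma_k$ is bounded by \eqref{eq:sup}. Iterating Lemma~\ref{lem:env} yields
\[
\E U_0(z_0)=\sum_{k<n}\beta^k\E_Q(e_k-b)^2+\sum_{k\le n}\beta^k\E_Q\Gamma_k+\beta^n\E_QU_n(z_n).
\]
Thus $\beta^n\E_QU_n(z_n)$ is bounded in $n$, and $D+b^2\ge\av{(e_k-b)^2+\Gamma_k}$. Lemma~\ref{lem:one} and the inequality $(e-b)^2\ge(1-\eta/2)e^2-2b^2/\eta$ give
\begin{equation}\label{eq:master}
D\ \ge\ \frac\eta2\av{e_k^2}+2\Big(\int G\Big)\av{B_k\one_{\A_k}}-o(b).
\end{equation}
In particular $\av{e_k^2}\le Cb$.

Next we bound $\av{R_k}$. On $\A_{k+1}$, \eqref{eq:hell} gives $\bar Y_k^2\le b$. Off $\A_{k+1}$, we have $\bar Y_k=\E_Q[Y_{k+1}|\G_k]$. So, in $L^2(Q)$,
\[
\|Y_k\|\le2\|e_k\|+\sqrt b+\beta|g|\,\|Y_{k+1}\|.
\]
Nonnegativity of $U_n$ and concavity of $U_n-az^2$ imply $(U_n')^2\le4aU_n$. Hence $(\beta|g|)^n\|Y_n\|\to0$, and the recursion can be iterated. By Cauchy-Schwarz,
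\[
\|Y_k\|^2\le C\sum_j|g|^j\big(\beta^j\|e_{k+j}\|^2+b\big).
\]
Thus $\av{Y_k^2}\le Cb$. Since $\beta\ge1/2$ and $R_k\le K^2\E_Q[q_k|\G_{k-1}]$, we obtain
\begin{equation}\label{eq:R}
\av{R_k}\le Cb.
\end{equation}

\subsection{The decoder's posterior under the new measure}

By \eqref{eq:master}, the following lemma completes the proof of the theorem.

\begin{lem}
$\av{\one_{\A_k^c}}=o(1)$.
\end{lem}

\begin{proof}
Let
\[
\mathcal E_k=\{|e_{k-1}|\le1/\Lambda,\ \ |u_{k-1}|\le\sqrt\Lambda,\ \ R_k\le\Lambda^3b\}.
\]
Under $Q$ the innovations have conditional densities at most $K\varphi$, so $\sup_k\E_Qm_k^6\le C$. Markov's inequality, \eqref{eq:R} and $\av{e_k^2}\le Cb$ give
\begin{equation}\label{eq:E}
\av{\one_{\mathcal E_k^c}}\le C\Lambda^{-3},\qquad \av{u_{k-1}^2}\le C.
\end{equation}

\emph{Step 1: other source values at the same message history.} Fix a point of $\mathcal E_k$. Let $\E_t$ be the expectation under $P$ given its message history, with $e_{k-1}$ replaced by $t$. Call $t$ \emph{near} if $|t|\le1/\Lambda$, \emph{far} if $|t|>\Lambda/8$, and \emph{intermediate} otherwise.

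Because the encoder is Markov, the replacement only shifts the mean of $z_k$, by some $\Delta$ with $|\Delta|\le|t|+1/\Lambda$. The likelihood ratio is $\exp(\Delta v_k+\Delta^2/2)$. Hence
\begin{equation}\label{eq:shift}
\E_t\big[q_k;\,|v_k|\le2\Lambda\big]\le
\begin{cases}CR_k,&t\text{ near},\\ b^{-1/3}R_k\le\Lambda^3b^{2/3},&t\text{ intermediate}.\end{cases}
\end{equation}
Also $P(|v_k|>2\Lambda)\le b^2$.

\emph{Step 2: a contracting weight.} For $\theta\ge2$, define
\[
w_k=\min\{e_k^2,\Lambda^2\}\big(1+|16m_k/\Lambda|^\theta\big),\qquad
S_k=\E[w_k|\F_k],\qquad \bar S_k=\E[w_k|\F_{k-1}],
\]
and let $\rho=64\big((9/16)^\theta+((1+|g|)/2)^\theta\big)$. Fix $\theta$ so large that $\rho<1/2$. We claim that
\begin{equation}\label{eq:contract}
\bar S_k\le C_\theta(R_k+b)+\rho S_{k-1}\qquad\text{on }\mathcal E_k.
\end{equation}
Here and below, $w_{k-1}$ and $m_{k-1}$ are evaluated at $e_{k-1}=t$ when compared with $\E_t$.

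If $t$ is not far, then $w_k\le C_\theta e_k^2$ on $\{|v_k|\le2\Lambda\}$. The complement contributes at most $b$ to $\E_tw_k$. By \eqref{eq:shift}, $\E_tw_k\le C_\theta(R_k+b)$ for near $t$. For intermediate $t$, we get $\E_tw_k\le b^{1/2}\le\rho\Lambda^{-2}\le\rho w_{k-1}$.

If $t$ is far, then $|m_{k-1}|\ge\Lambda/9$ and $w_{k-1}\ge(\Lambda^2/64)|16m_{k-1}/\Lambda|^\theta$. Minkowski's inequality gives $(\E_t|m_k|^\theta)^{1/\theta}\le\frac{1+|g|}2|m_{k-1}|$. Thus $\E_tw_k\le\rho w_{k-1}$. Averaging over $t$ proves \eqref{eq:contract}.

At every history, $|m_{k-1}/\Lambda|^\theta\le w_{k-1}+(1+|u_{k-1}|)^\theta$. Therefore
\begin{equation}\label{eq:crude}
\bar S_k\le C_\theta\Lambda^2\big(S_{k-1}+(1+|u_{k-1}|)^\theta\big).
\end{equation}

\emph{Step 3: the weight controls $\bar R_k$.} We claim that
\begin{equation}\label{eq:Rbar}
\bar R_k\le C(R_k+b+S_{k-1})\qquad\text{on }\mathcal E_k.
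\end{equation}
Since $|u_{k-1}|\le\sqrt\Lambda$, we have $t^2\le Cw_{k-1}$ for all $t$. For a fixed $H$, Step 1 bounds $\E_t\min\{q_k,H\Lambda^2\}$ by $CR_k+b$ for near $t$, by $w_{k-1}$ for intermediate $t$, and by $64Hw_{k-1}$ for far $t$.

It remains to treat the excess over $H\Lambda^2$. Let $\Psi(x)=(|x|-(2+3\sqrt a)\Lambda)_+^2$, an even convex function. Each $m_{k+j}$ equals $g^{j+1}m_{k-1}$ plus an independent Gaussian of variance at most $a$. Hence
\[
\E[\Psi(m_{k+j})|\F_{k-1}]\le2\E[e_{k-1}^2|\F_{k-1}]+b\le CS_{k-1}+b.
\]
By Jensen's inequality the same bound holds with $u_{k+j}$ in place of $m_{k+j}$. It then holds with $(1-|g|)/4$ times any of $e_k$, $Y_k$, $Y_{k+1}$. So for $H$ large in terms of $g$,
\[
\E[(q_k-H\Lambda^2)_+|\F_{k-1}]\le C(S_{k-1}+b).
\]
This proves \eqref{eq:Rbar}.

\emph{Step 4: an entropy bound.} Let $\alpha=\Lambda^{1/8}b$ and
\[
\zeta_k=\log\frac{\alpha+S_{k-1}}{\alpha+\bar S_k}.
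\]
On $\mathcal E_k$, \eqref{eq:contract} gives $\zeta_k\ge-C_\theta(R_k+b)/\alpha$. Everywhere, \eqref{eq:crude} gives $\zeta_k\ge-C_\theta\Lambda^2-\theta|u_{k-1}|$. By \eqref{eq:R}, \eqref{eq:E} and Cauchy-Schwarz, $\av{(\zeta_k)_-}=o(1)$.

The products $\prod_{j\le n}(\alpha+S_j)/(\alpha+\bar S_j)$ form a $P$-martingale of mean one. They dominate $\exp\sum_{j\le n}\zeta_j$, because $S_{-1}=0$. Since $dQ/dP\le K^{n+1}$ on $\G_n$, Jensen's inequality gives
\[
\sum_{j\le n}\E_Q\zeta_j\le(n+1)\log K.
\]
The weights $p_k$ are nonincreasing, so summation by parts gives $\av{\zeta_k}\le\log K$.

Let $\mathcal E_k'=\mathcal E_k\cap\{C_\theta(R_k+b)\le\alpha\}$, with $C_\theta\ge1$ as in \eqref{eq:contract}. Then $\av{\one_{\mathcal E_k'}}=1-o(1)$. Consider a point of $\mathcal E_k'$. If $S_{k-1}<2\alpha/\rho$, then \eqref{eq:Rbar} shows that $\A_k$ holds. Otherwise \eqref{eq:contract} gives $\zeta_k\ge\log(1/(2\rho))$. Consequently
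\[
\av{\one_{\A_k^c}}\le\frac{\log K}{\log(1/(2\rho))}+o(1).
\]
Neither $Q$ nor $\A_k$ depends on $\theta$. Let $b\to0$ and then $\theta\to\infty$, so that $\rho\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Notation introduced here is local to this appendix. Put $B=b/(1-g)$, $\ell=\sqrt B$ and $B_\beta=b/(1-\beta g)$. Take $\beta$ so close to one that $|B_\beta-B|\le\ell^3$. Constants $c,C$ depend only on $g$ and $\epsilon$, and asymptotic notation refers to $b\to0$. Fix an integer $J\ge1$ such that
\begin{equation}\label{eq:J}
|g|^J\le B^2,\qquad 1+g^2+\dots+g^{2J}>\lambda .
\end{equation}

\subsection{The coding scheme}

For $|z|\le L$ let
\[
\omega(z)=e^{z^2/3}\Big(\epsilon+2\int_z^\infty e^{-t^2/3}dt\Big),
\]
and extend $\omega$ continuously by constants outside $[-L,L]$. Define $A$ on $\mathbb R$ by
\[
A(0)=\omega(0),\qquad A'(z)=\tfrac23z\,\omega(z)-2.
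\]
Then $A=\omega$ on $[-L,L]$, and elsewhere $|A|+\omega=O(z^2e^{L^2/3})$ uniformly in $L\ge1$. Averaging over $\pm z$ shows that, as $L\to\infty$,
\[
\int\big(A-\tfrac23\omega\big)\varphi\ \longrightarrow\ \tfrac13\sqrt3\,\big(\epsilon+\sqrt{3\pi}\big)=\sqrt\pi+\epsilon/\sqrt3 .
\]
Fix $L$ such that
\begin{equation}\label{eq:L}
\int\big(A-\tfrac23\omega\big)\varphi<\sqrt\pi+\epsilon,\qquad A'(L)>0 .
\end{equation}
Build a grid outward from $0$ in both directions, taking a step of length $2\ell\sqrt{\omega(t)}$ from each grid point $t$. A grid interval with midpoint $\mu$ has length $l\in[c\ell,C\ell]$, and $l^2=4B\omega(\mu)(1+O(\ell))$.

A \emph{node} at stage $k$ is a message history $h=x_{[0,k-1]}$, and $hx$ denotes its successor after message $x$. A \emph{schedule} gives each node a mode, \emph{active} or \emph{silent}, subject to two rules. Stages $0,\dots,J-1$ are active, and the mode at stage $k+J$ depends only on $x_{[0,k-1]}$. Thus a node at stage $k$ determines all modes through stage $k+J$.

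For a node immediately preceded by exactly $n$ silent stages, put $s^2=1+g^2+\dots+g^{2n}\in[1,a]$.
\begin{itemize}
\item At an active node, the grid points in $[-s^2/B,s^2/B]$ divide $\mathbb R$ into finitely many cells. For a bounded cell $x$, let $\mu_x$ be its midpoint. For each of the two outer cells, let $\mu_x$ be its finite endpoint.
\item At a silent node there is one cell, $\mathbb R$, with $\mu_x=0$.
\end{itemize}
Starting from $\tilde u_{-1}=0$, the prescribed encoder sends the label $x_k$ of the cell that contains
\[
z_k=m_k-g\tilde u_{k-1},\qquad\text{and both players set}\quad \tilde u_k=g\tilde u_{k-1}+\mu_{x_k}.
\]
The residual $\delta_k=z_k-\mu_{x_k}$ satisfies $z_{k+1}=g\delta_k+v_{k+1}$.

Every node has positive probability. The decoder uses the conditional mean under the prescribed encoder, namely $u_k=\tilde u_k+o_k$ with offset $o_k=\E[\delta_k|x_{[0,k]}]$. It reads any message that is not a label at the current node as a fixed label. This decoder is a best response for every schedule. We write $\hat z_{hx}=\E[z_k|hx]$, so that $e_k=m_k-u_k=z_k-\hat z_{hx}$.

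\subsection{Posteriors and single crossing}

Let $-\kappa(t)$ be the mean of the density proportional to $e^{-tx}$ on $[-1/2,1/2]$. The function $\kappa$ is odd, increasing and $1$-Lipschitz, and $\kappa(t)=t/12+O(t^3)$.

\begin{lem}\label{lem:post}
For every schedule and active node $h$, the conditional density $\nu_h$ of $z_k$ is log-concave and
\begin{equation}\label{eq:score}
|(\log\nu_h)'(z)+z/s^2|\le C\ell\qquad\text{for }|z|\le s^2/B .
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] In an outer cell, $|\delta_k|$ is stochastically dominated by an exponential variable of mean $2B$.
\item[(ii)] In a bounded cell of length $l$ and midpoint $\mu$, $o_k=-l\kappa(l\mu/s^2)+O(\ell^3)$.
\item[(iii)] Adjacent cells $x<x'$ satisfy $\hat z_{hx'}-\hat z_{hx}\ge c\ell$.
\end{itemize}
\end{lem}

\begin{proof}
Truncation, affine maps and convolution preserve log-concavity. We prove \eqref{eq:score} by induction. At stage $0$ it is immediate. Later, $z_k=t\delta+s\zeta$, where $\delta$ is the residual of the last active stage, $t=g^{n+1}$, and $\zeta$ is an independent standard normal variable. Hence
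\[
(\log\nu_h)'(z)=-\big(z-t\,\E[\delta|h,z_k=z]\big)/s^2 .
\]
If the last cell was bounded, then $|\delta|$ is at most the largest cell length.

Suppose it was the upper outer cell. By induction and log-concavity, the density of $\delta\ge0$ has logarithmic derivative at most $-1/B+C\ell$. Conditioning on $z_k=z$ adds $t(z-t\delta)/s^2\le|g|/B$. So the conditional mean of $\delta$ is at most $2B/(1-|g|)\le\ell$. The lower outer cell is symmetric, and the induction closes.

The same bound on the logarithmic derivative gives (i). For (ii), compare $\nu_h$ on the cell, in likelihood ratio order, with the exponential densities of slopes $-\mu/s^2\pm C\ell$. For (iii), suppose the common endpoint is nonnegative. By (ii), the centroid of $x$ is at most $\mu_x+O(\ell^3)$, while the centroid of $x'$ exceeds the common endpoint. The negative case is symmetric.
\end{proof}

Thus $|o_k|\le C\ell$ and $|\tilde u_k|+|u_k|\le C/B$ at all nodes. Define a \emph{nominal offset} $o_k^\circ$ as $-l\kappa(l\mu/s^2)$ in a bounded cell, $0$ in an outer cell, and $go_{k-1}^\circ$ at a silent stage. Then $|o_k-o_k^\circ|\le CB$.

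Suppose $z_k=z$ at node $h$, the encoder sends an arbitrary label $x$, and it follows the prescription afterwards. For this continuation put
\[
Y_{hx}(z)=2\sum_{j\ge0}(\beta g)^j\,\E e_{k+j}.
\]
Let $y_h(z)=Y_{hx}(z)$ for the cell $x$ containing $z$. Then $|y_h(z)|\le C(|z|+1/B)$ and
\begin{equation}\label{eq:Yrec}
Y_{hx}(z)=2(z-\hat z_{hx})+\beta g\,\E\,y_{hx}\big(g(z-\mu_x)+v_{k+1}\big),\qquad \E[y_h(z_k)|hx]=0 .
\end{equation}

\begin{lem}\label{lem:cross}
For every schedule, adjacent cells $x<x'$ satisfy $Y_{hx}(z)\ge Y_{hx'}(z)$ for all $z\in\mathbb R$.
\end{lem}

\begin{proof}
Run both continuations on the same source path, with primes marking the one after $x'$. Then
\[
Y_{hx}(z)-Y_{hx'}(z)=2\sum_{j\ge0}(\beta g)^j\,\E[u'_{k+j}-u_{k+j}].
\]
The terms with $j>J$ total $O(B)$ by \eqref{eq:J}. Through stage $k+J$ the modes are fixed and common to both continuations. Let $n\le J$ be the number of silent stages that immediately follow stage $k$ in this range. By Lemma~\ref{lem:post}(iii), the terms with $j\le n$ total
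\[
2\sum_{j\le n}(\beta g^2)^j(\hat z_{hx'}-\hat z_{hx})\ge c\ell .
\]
It suffices to show that the remaining terms, if there are any, total at least $-CB$.

Put $k'=k+n+1$ and $t=g^{n+1}$. Replacing offsets by nominal offsets changes those terms by $O(B)$ and turns their sum into
\begin{equation}\label{eq:mid}
\beta^{n+1}t\,\E\Big[\Phi\big(t(z-\mu_x)+s\zeta\big)-\Phi\big(t(z-\mu_{x'})+s\zeta\big)\Big].
\end{equation}
Here $\zeta$ is standard normal, $s\ge1$ belongs to stage $k'$, and
\[
\Phi(\xi)=2\sum_{i=0}^{k+J-k'}(\beta g)^i\,\E\big[\delta_{k'+i}-o^\circ_{k'+i}\,\big|\,z_{k'}=\xi\big].
\]
The function $\Phi$ depends only on the modes, so it is the same after $x$ and $x'$.

Now drop the nominal offsets. At each active stage, also replace the residual map by $z\mapsto\operatorname{sgn}(z)(|z|-s^2/B)_+$. This map is nondecreasing, $1$-Lipschitz, and within $C\ell$ of the original one. Since $|g|<1$, every residual changes by at most $C\ell$. The resulting function $\Phi_0$ therefore satisfies $\|\Phi-\Phi_0\|_\infty\le C\ell$.

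In the modified system, $g^i\delta_{k'+i}$ is nondecreasing in $\xi$, by induction on $i$. Hence $\Phi_0$ is nondecreasing, and its contribution to \eqref{eq:mid} is nonnegative for either sign of $t$. The Gaussian convolution of $\Phi-\Phi_0$ is $C\ell$-Lipschitz, and $\mu_{x'}-\mu_x\le C\ell$. So its contribution is $O(B)$.
\end{proof}

\subsection{The account}

For a given schedule, define
\[
H_h(z)=B\omega(0)+\int_0^z\big(y_h(t)-2B_\beta\big)dt,\qquad
T(h,x)=\E[H_h(z_k)-e_k^2\,|\,hx]-\E[H_h(z_k)\,|\,h].
\]
The \emph{account} $X$ is defined by
\begin{equation}\label{eq:X}
X(\emptyset)=0,\qquad \beta X(hx)=X(h)+\lambda+T(h,x).
\end{equation}

\begin{lem}\label{lem:verify}
If $X$ is bounded over all nodes, then the prescribed encoder is optimal after every history, and the distortion is $\lambda$.
\end{lem}

\begin{proof}
Define
\begin{align*}
U_h(z)&=H_h(z)-\E[H_h(z_k)|h]+X(h)+\frac{\lambda+b^2}{1-\beta},\\
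F_{hx}(z)&=(z-\hat z_{hx}-b)^2+\beta\,\E\,U_{hx}\big(g(z-\mu_x)+v_{k+1}\big).
\end{align*}
By \eqref{eq:Yrec} and $B_\beta=b+\beta gB_\beta$, we have $F_{hx}'=Y_{hx}-2B_\beta$. So $U_h-F_{hx}$ is constant on the closure of cell $x$. Its conditional mean given $hx$ is $X(h)+\lambda+T(h,x)-\beta X(hx)=0$. Thus $U_h=F_{hx}$ on that closure.

For adjacent $x<x'$, the difference $F_{hx}-F_{hx'}$ vanishes at the common endpoint, and it is nondecreasing by Lemma~\ref{lem:cross}. Therefore $U_h=\min_xF_{hx}$, and the prescribed label attains the minimum. This is the encoder's Bellman equation.

Since $X$ is bounded, $U_h$ has quadratic growth uniformly in $h$. Under any encoder policy, $z_k=m_k-g\tilde u_{k-1}$ has bounded second moments. Hence the remainder term vanishes when the Bellman equation is iterated, and $U_h$ is the optimal cost. Finally, $J^e=(1-\beta)\E U_\emptyset(z_0)=\lambda+b^2$, so $D=\lambda$ by \eqref{eq:align}.
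\end{proof}

\begin{lem}\label{lem:T}
There is $M$, depending on $b$ but not on $\beta$ or the schedule, such that the following hold at each node $h$ of stage $k$.
\begin{itemize}
\item[(i)] $|T(h,x)|\le M$. If $h$ is silent, then $T(h,x)\le-s^2$.
\item[(ii)] If two schedules agree before stage $k'>k$, their values of $T(h,x)$ differ by at most $M(\beta|g|)^{k'-k}$.
\item[(iii)] If stages $\max\{k-1,0\},\dots,k+J$ are all active, then $T(h,x)\ge-\lambda$ for every $x$.
\end{itemize}
\end{lem}

\begin{proof}
The conditional second moments of $z_k$ given $h$ or $hx$ are at most $C/B^2$. With the growth bound on $y_h$, this gives $|T|\le M$. At a silent node, $T=-\operatorname{Var}(z_k|h)\le-s^2$. In (ii), the two functions $y_h$ differ only through actions at stages $k'$ and later, and these are bounded by $C/B$. It remains to prove (iii).

\emph{Step 1: the slope within a cell.} Here $s=1$ at stages $k,\dots,k+J$. At these stages $|\delta_i|\le C\ell+(|z_i|-1/B)_+$, which gives $\E|\delta_{i+1}|\le C\ell+|g|\,\E|\delta_i|$. Later stages are controlled by \eqref{eq:J}. So for both $y=y_h$ and $y=y_{hx}$,
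\begin{equation}\label{eq:ysmall}
|y(z)|\le C\big(\ell+|\delta(z)|\big)\le C\ell(1+z^2),
\end{equation}
where $\delta(z)$ is the residual of $z$.

On a bounded cell $x$ of length $l$ and midpoint $\mu$, write $y_h(z)=2(z-\hat z_{hx})+f(z)$. By \eqref{eq:Yrec} and \eqref{eq:ysmall}, $f$ is a Gaussian convolution that is $C\ell$-Lipschitz on the cell. It has conditional mean zero there, so $|f|\le C\ell^2$. Hence
\begin{equation}\label{eq:parab}
H_h(z)=H_h(\hat z_{hx})+(z-\hat z_{hx})^2+O(\ell^3)\qquad\text{on the cell}.
\end{equation}

\emph{Step 2: the change across a cell.} By \eqref{eq:score}, the conditional law on the cell is within $C\min\{1,\ell|\mu|+\ell^2\}$ of the uniform law in total variation. Also $|\kappa(t)|\ge c\min\{1,|t|\}$. So the uniform average of $f$ is $O(\ell)\,l|\kappa(l\mu)|+O(\ell^4)$. By Lemma~\ref{lem:post}(ii), the average slope of $H_h$ over the cell is
\[
(2+O(\ell))\,l\kappa(l\mu)-2B+O(\ell^3).
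\]
This equals $B(A'(\mu)+o(1))$, uniformly for $\mu$ in bounded sets, and its size is always at most $CB(1+|\mu|)$. It is negative for $\mu\le-L$. It is positive for $\mu\ge L$, because $\kappa$ is increasing and $A'(L)>0$.

Sum outward from $0$. At the cell endpoints $t$, we get $H_h(t)=B(A(t)+o(1))$ uniformly on bounded sets. At all endpoints,
\begin{equation}\label{eq:edges}
|H_h(t)|\le CB(1+t^2),\qquad H_h(t)\ge B\big(\omega(t)-o(1)\big).
\end{equation}

\emph{Step 3: the two terms of $T$.} For a bounded cell, let $t$ be the endpoint nearer to $\hat z_{hx}$. By \eqref{eq:parab} and \eqref{eq:edges},
\[
\E[H_h(z_k)-e_k^2|hx]=H_h(\hat z_{hx})+O(\ell^3)\ge H_h(t)-l^2/4-O(\ell^3)\ge-o(B).
\]
For an outer cell, \eqref{eq:ysmall} and Lemma~\ref{lem:post}(i) show that the left side is $H_h(\mu_x)+O(\ell^3)$. So the same bound holds.

On cells in a bounded set, the conditional law is asymptotically uniform. By \eqref{eq:parab},
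\[
\E[H_h(z_k)|hx]=H_h(t)-\frac{l^2}4+\frac{l^2}{12}+o(B)=B\big(A(\mu)-\tfrac23\omega(\mu)+o(1)\big).
\]
On every cell this conditional mean is at most $CB(1+\mu_x^2)$ in size. The law $\nu_h$ tends to $\varphi$ and has bounded fourth moments. Hence $\E[H_h(z_k)|h]=B\int(A-\frac23\omega)\varphi+o(B)$. By \eqref{eq:L}, $T(h,x)\ge-(\sqrt\pi+\epsilon)B\ge-\lambda$.
\end{proof}

\subsection{A schedule with a bounded account}

Fix $b$ small enough for the preceding lemmas, and put
\[
M_1=\frac M{1-|g|},\qquad M_2=2(1+a+M),\qquad \Theta=M_1+(2J+2)M_2 .
\]
These numbers do not depend on $\beta$. By \eqref{eq:J}, for $\beta$ close to one,
\begin{equation}\label{eq:beta}
2\Theta(1-\beta)\le\min\big\{1,\ 1+g^2+\dots+g^{2J}-\lambda\big\}.
\end{equation}

We choose the schedule one stage at a time. Suppose the modes before stage $k+J$ have been chosen. Complete them provisionally by making all later stages active, and let $X^{(k)}$ be the resulting account. For each node $h$ of stage $k$, make stage $k+J$ silent after $h$ if and only if $X^{(k)}(h)>\Theta$.

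Let $X$ be the account of the final schedule. By \eqref{eq:X} and Lemma~\ref{lem:T}(ii), at a node $h$ of stage $k$,
\begin{equation}\label{eq:prov}
|X(h)-X^{(k)}(h)|\le\sum_{i<k}\beta^{i-k}M(\beta|g|)^{k+J-i}\le M_1 .
\end{equation}

Take any path of nodes, with account values $X_0=0,X_1,\dots$ and corresponding values $T_0,T_1,\dots$ of $T$. We prove by induction that $X_k\in[0,2\Theta]$. Assume this up to stage $k$. Since
\[
\beta(X_{i+1}-X_i)=(1-\beta)X_i+\lambda+T_i,
\]
we have $|X_{i+1}-X_i|\le M_2$ for $i\le k$. Only two cases need attention.

Suppose $X_k<M_2$. Then $X_i<(J+2)M_2$ for $\max\{k-J-1,0\}\le i\le k$. By \eqref{eq:prov}, stages $\max\{k-1,0\},\dots,k+J$ are active. Lemma~\ref{lem:T}(iii) gives $X_{k+1}\ge X_k\ge0$.

Suppose $X_k>2\Theta-M_2$. Then $k>2J$, and $X_i>\Theta+M_1$ for $k-2J\le i\le k$. By \eqref{eq:prov}, stages $k-J,\dots,k$ are silent. Lemma~\ref{lem:T}(i) and \eqref{eq:beta} give $X_{k+1}\le X_k\le2\Theta$.

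The account is therefore bounded, and Lemma~\ref{lem:verify} proves the theorem.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{CS} V.~P. Crawford and J.~Sobel, ``Strategic information transmission,'' \emph{Econometrica}, vol.~50, 1982.

\bibitem{SYG} S.~Sar{\i}ta\c{s}, S.~Y\"uksel, and S.~Gezici, ``Dynamic signaling games with quadratic criteria under Nash and Stackelberg equilibria,'' \emph{Automatica}, vol.~115, 2020; arXiv:1704.03816.

\bibitem{KSGLY} E.~Kaz{\i}kl{\i}, S.~Sar{\i}ta\c{s}, S.~Gezici, T.~Linder, and S.~Y\"uksel, ``Signaling games for log-concave distributions: Number of bins and properties of equilibria,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022; arXiv:2012.08265.

\bibitem{Dilme} F.~Dilm\'e, ``Strategic communication with a small conflict of interest,'' \emph{Games Econ. Behav.}, vol.~134, 2022.

\bibitem{PD} P.~F. Panter and W.~Dite, ``Quantization distortion in pulse-count modulation with nonuniform spacing of levels,'' \emph{Proc. IRE}, vol.~39, 1951.

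\bibitem{KLR} A.~Kuvalekar, E.~Lipnowski, and J.~Ramos, ``Goodwill in communication,'' \emph{J. Econ. Theory}, vol.~203, 105467, 2022.

\bibitem{AB} D.~Austen-Smith and J.~S. Banks, ``Cheap talk and burned money,'' \emph{J. Econ. Theory}, vol.~91, 2000.

\bibitem{KV} V.~Karamychev and B.~Visser, ``Optimal signaling with cheap talk and money burning,'' \emph{Int. J. Game Theory}, vol.~46, 2017.

\bibitem{GSTW} M.~Golosov, V.~Skreta, A.~Tsyvinski, and A.~Wilson, ``Dynamic strategic information transmission,'' \emph{J. Econ. Theory}, vol.~151, 2014.

\bibitem{RSV} J.~Renault, E.~Solan, and N.~Vieille, ``Dynamic sender-receiver games,'' \emph{J. Econ. Theory}, vol.~148, 2013.

\bibitem{MS} C.~Margaria and A.~Smolin, ``Dynamic communication with biased senders,'' \emph{Games Econ. Behav.}, vol.~110, 2018.

\bibitem{Jain} A.~Jain, ``Dynamic cheap talk without feedback,'' arXiv:2604.26443, 2026.

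\bibitem{PST} A.~Pavan, I.~Segal, and J.~Toikka, ``Dynamic mechanism design: A Myersonian approach,'' \emph{Econometrica}, vol.~82, 2014.

\bibitem{APS} D.~Abreu, D.~Pearce, and E.~Stacchetti, ``Toward a theory of discounted repeated games with imperfect monitoring,'' \emph{Econometrica}, vol.~58, 1990.

\bibitem{FL} D.~Fudenberg and D.~K. Levine, ``Efficiency and observability with long-run and short-run players,'' \emph{J. Econ. Theory}, vol.~62, 1994.

\bibitem{BS} D.~P. Bertsekas and S.~E. Shreve, \emph{Stochastic Optimal Control: The Discrete-Time Case}. Academic Press, 1978.

\end{thebibliography}

\end{document}
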